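# OPTIMAL NORMALIZATION CONSTRAINTS FOR ESTIMATING POTENTIAL FUNCTIONS OF ONE-DIMENSIONAL GIBBS STATES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A Gibbs state determines its potential only up to coboundaries and constants, so a normalization must be chosen before the potential can be estimated. We make this choice part of the statistical problem. We consider classes of Hölder Gibbs states on a full shift, specified by a regular modulus of dependence and an exponential lower bound on cylinder probabilities. A sup-norm minimax lower bound is proved for all normalizations at once. One explicit normalization, the same for every such class, attains it up to constants. The customary normalization by the transition function attains it for none of them. On large enough balls of potentials with variations $O(k^{-\alpha})$, $\alpha>1$, the two rates are $(\log n)^{-\alpha}$ and $(\log n)^{1-\alpha}$. For exponentially decaying variations we find the sharp trade-off between the smoothness of a normalization and the rate at which it can be estimated.

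**Key Words and Phrases:** Gibbs state, potential function, normalization, minimax lower bound

**Running Title:** Optimal Normalization of Gibbs Potentials

## 1. Introduction and Background

Let $\sigma$ be the shift on $\Sigma^+=\{1,\dots,r\}^{\{0,1,\dots\}}$, $r\ge2$, and put $S_kf=\sum_{i<k}f\circ\sigma^i$. A Hölder function $f$ has a Gibbs state $\mu_f$, the only invariant probability measure for which there are positive constants with

$$c_1\le\frac{\mu_f(x_0\dots x_{k-1})}{\exp\{S_kf(x)-k\,p(f)\}}\le c_2\qquad\text{for all }x,k.\tag{1.1}$$

Here $p(f)$ is the pressure. Write $f\sim f'$ if $f-f'=U\circ\sigma-U$ for a continuous $U$. Two Hölder potentials have the same state exactly when $f-f'\sim$ constant [2].

Ji [8] removes this ambiguity by the constraint $\sum_ie^{f(ix)}=1$. That paper estimates the resulting potential $\tilde f$ uniformly from observations $X_0,\dots,X_{n-1}$, obtains polynomial rates, and asks whether another estimator could do better. The question holds the constraint fixed. But the constraint is chosen by the statistician, and periodic orbit averages and the pressure function do not change when a coboundary is added. We therefore ask how far the rate can be improved when both the estimator and the constraint are free.

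Theorem 2.1 answers this up to constants for a general family of classes. Three special cases are listed below. In each, $K$ is a sufficiently large constant. In the first, $a>\log r$ and

$$\theta=-\log\rho,\qquad\lambda=\theta/(2\theta+a).$$

| What is known about the state | Minimax risk for $\tilde f$ | Minimax risk for the best normalization |
|---|---|---|
| $\Vert\tilde f\Vert_\rho\le K$ and $\mu(w)\ge e^{-a(\vert w\vert+1)}$ | $(\log n/n)^{\lambda}$ | $n^{-\lambda}$ |
| $\mathrm{var}_kf\le K(k+1)^{-\alpha}$, $\alpha>1$ | $(\log n)^{1-\alpha}$ | $(\log n)^{-\alpha}$ |
| $\Vert f\Vert_\infty\le K$ and $e^{-K}\le c_1\le c_2\le e^K$ | $1$ | $1/\log n$ |

A single normalization attains the whole last column. In the first row the gain has a price. No normalization that stays bounded in $\Vert\cdot\Vert_\rho$ improves on Ji's, whereas an arbitrarily small loss of Hölder exponent removes the logarithm. Theorem 2.3 gives the full trade-off.

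The closest statistical work concerns the transition function, and hence the normalization $\tilde f$. Belloni and Oliveira [1] prove oracle inequalities for it and find the optimal uniform rate under polynomial continuity. Skórski [10] finds the sample complexity for finite-order binary chains of moderate bias, using perturbations of one transition and Fano's inequality. Our bounds for $\tilde f$ are of this familiar kind and serve as a benchmark. The new results are the bounds over all normalizations, the normalization attaining them, and the trade-off. We know of no earlier comparison of normalizations by their risk.

The construction draws on three older ideas. Spreading an interaction over several sites is standard in statistical mechanics [9]. Cuneo [4] uses Birkhoff averages and completeness of the space of potentials modulo weak coboundaries to give every quasi-Bernoulli measure a continuous potential. Our cut-off is modelled on the de la Vallée Poussin means of Fourier analysis.

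We now fix the setting.

**(1) Notation.** For a word $w$, $[w]$ is its cylinder, $\mu(w)=\mu([w])$, and $\mu(u|w)=\mu(uw)/\mu(w)$. The empty word has measure one. The largest oscillation of $f$ on a cylinder of length $k\ge0$ is $\mathrm{var}_kf$. We write $\Vert\cdot\Vert$ for the sup-norm and $\Vert f\Vert_\rho=\Vert f\Vert+\sup_k\rho^{-k}\mathrm{var}_kf$, $0<\rho<1$. Every Gibbs state below has a Hölder potential, of unspecified exponent. Constants $c,C>0$ may depend on the class of states, but not on the state or on $n$. The sample size $n$ is always large.

**(2) Transition functions.** Let $\mathcal L_f\varphi(x)=\sum_ie^{f(ix)}\varphi(ix)$ and $h_f=\lim_ke^{-kp(f)}\mathcal L_f^k1$. Under $\mu=\mu_f$, the conditional probability $\mu(u|x)$ that the word $u$ precedes $x\in\Sigma^+$ satisfies [2, 8]

$$\log\mu(u|x)=S_{|u|}\tilde f(ux)=S_{|u|}f(ux)+\log h_f(ux)-\log h_f(x)-|u|\,p(f).\tag{1.2}$$

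**(3) Dependence coefficients.** Put

$$\psi_b=\sup\{|\log\mu(u|wz)-\log\mu(u|w)|:\ u,w,z\text{ words},\ |w|\ge b\}.$$

Letting $z$ grow gives

$$|\log\mu(u|x)-\log\mu(u|w)|\le\psi_{|w|},\qquad x\in[w].\tag{1.3}$$

Both $\mu(u|w)$ and $\mu(u|wz)$ are averages of $\mu(u|\cdot)$ over subsets of $[w]$. The formula for $h_f$ gives $\mathrm{var}_b\log h_f\le\sum_{k>b}\mathrm{var}_kf$. Hence, by (1.2),

$$\psi_b\le\sup_u\mathrm{var}_b\log\mu(u|\cdot)\le2\sum_{k>b}\mathrm{var}_kf.\tag{1.4}$$

**(4) Classes.** A *regular modulus* is a positive nonincreasing sequence $(\Psi_b)_{b\ge0}$ with $\inf\Psi_{b+1}/\Psi_b>0$ that is either summable or doubling ($\inf\Psi_{2b}/\Psi_b>0$). Exponential, stretched exponential, polynomial, logarithmic and constant sequences qualify. For $a>\log r$, let $\mathcal G(\Psi,a)$ consist of the Gibbs states with $\psi_b\le\Psi_b$ for all $b$ and

$$\mu(w)\ge e^{-a(|w|+1)}\qquad\text{for all words }w.\tag{1.5}$$

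**(5) Normalizations.** A *normalization* on a class $\mathcal P$ is any map $F$ assigning to each $\mu\in\mathcal P$ a continuous function $F_\mu$ with $F_\mu-\tilde f\sim$ constant. No linearity, continuity or measurability in $\mu$ is required. Its minimax risk is

$$\mathcal R_n(F,\mathcal P)=\inf_{T_n}\sup_{\mu\in\mathcal P}E_\mu\Vert T_n-F_\mu\Vert,$$

where $T_n$ ranges over all estimators based on $X_0,\dots,X_{n-1}$. Since $\tilde f$ is uniformly bounded on our classes, the risks for $\tilde f$ and $e^{\tilde f}$ have the same order.

## 2. Construction of the Normalization and Its Estimator

Put $g_0=1$, $g_k(x)=\mu(x_0|x_1\dots x_{k-1})$ and $J_k=\log g_k-\log g_{k-1}$. Then $\tilde f=\sum_{k\ge1}J_k$, and $\Vert J_k\Vert\le\psi_{k-2}$ for $k\ge2$. Define the averaging operators

$$\mathcal A_L\varphi=\frac2{L(L+1)}\sum_{i=0}^{L-1}(L-i)\,\varphi\circ\sigma^i=\frac2{L(L+1)}\sum_{j=1}^LS_j\varphi .$$

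A *delay sequence* is a sequence of integers with $\ell_1=1$ and $\ell_k\le\ell_{k+1}\le\ell_k+1$. Set

$$f^\ell=\sum_{k\ge1}\mathcal A_{\ell_k}J_k,\qquad f^*=\sum_{k\ge1}\mathcal A_kJ_k.\tag{2.1}$$

The function $\mathcal A_L\varphi-\varphi$ is the coboundary of a function of norm at most $L\Vert\varphi\Vert$. For each state, $\Vert J_k\Vert$ decays exponentially by (1.4). Thus $f^\ell$ is Hölder and $f^\ell\sim\tilde f$. The choice $\ell\equiv1$ gives $\tilde f$, and $\ell_k=k$ gives $f^*$. The definition of $f^*$ involves neither $\Psi$ nor $a$.

The rates are expressed through

$$s_m=\Big(\frac{e^{am}}n\Big)^{1/2},\qquad\Phi_m=\min_{0\le b<m}\frac{\Psi_b}{m-b},$$

$$\delta_n=\min_{m\ge1}(\Phi_m+s_m),\qquad\Delta_n=\min_{m\ge1}(\Psi_m+\sqrt m\,s_m).$$

**Theorem 2.1.** *Let $a>\log r$, let $\Psi$ be a regular modulus with $\Psi_0\ge4a$, and put $\mathcal G=\mathcal G(\Psi,a)$. Then*

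(i) *$\mathcal R_n(F,\mathcal G)\ge c\,\delta_n$ for every normalization $F$, with $c$ independent of $F$;*

(ii) *$\mathcal R_n(f^*,\mathcal G)\le C\delta_n$;*

(iii) *$\mathcal R_n(\tilde f,\mathcal G)\asymp\Delta_n$;*

(iv) *$\Delta_n/\delta_n\ge c\log\log n$.*

*The upper bounds do not require $\Psi_0\ge4a$.*

Let $\mathcal P_1,\mathcal P_2,\mathcal P_3$ be the classes in the three rows of the table. For $\mathcal P_2$ and $\mathcal P_3$, the stated condition is required of some Hölder potential of the state.

**Corollary 2.2.** *The orders in the table hold for $\mathcal P_1$ if $K\ge4a/\rho$, for $\mathcal P_2$ if $K\ge K_0(r,\alpha)$, and for $\mathcal P_3$ if $K\ge K_0(r)$. The last column is a lower bound for every normalization and is attained by $f^*$.*

Say that a normalization on $\mathcal P_1$ *has delay* $\ell$ if, for some constant $B$,

$$\mathrm{var}_{k+\ell_k}F_\mu\le B\rho^k\qquad\text{for all }k\ge1,\ \mu\in\mathcal P_1.\tag{2.2}$$

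**Theorem 2.3.** *Let $a>\log r$ and $K\ge4a/\rho$, and let $\ell$ be a delay sequence. Every normalization with delay $\ell$ satisfies*

$$\mathcal R_n(F,\mathcal P_1)\ge c\,\min_{m\ge1}\big(\rho^m+\sqrt{m/\ell_m}\;s_m\big),$$

*where $c$ may depend on $B$. The normalization $f^\ell$ has delay $\ell$ and attains this order. If $\sup_k\ell_{2k}/\ell_k<\infty$, the order is*

$$\Big(\frac{\log n}{n\,\ell_{\lceil\log n\rceil}}\Big)^{\lambda}.$$

A normalization bounded in $\Vert\cdot\Vert_\rho$ has delay $\ell\equiv1$, so its risk is at least $c(\log n/n)^\lambda$. For $0<\eta\le1$ and $\ell_k=\lceil\eta k\rceil$, the normalization $f^\ell$ is bounded in $\Vert\cdot\Vert_{\rho^{1/(1+\eta)}}$ and has risk of order $n^{-\lambda}$.

The upper bounds are attained as follows.

**Procedure 2.4.** As in [8], let $N(w)$ count the occurrences of $w$ in the sample read cyclically, with $N(\emptyset)=n$. Put $R_0=1$ and $R_k(x)=N(x_0\dots x_{k-1})/N(x_1\dots x_{k-1})$. Choose a step-length $m$ and a width $1\le d\le\lceil m/2\rceil$, and set

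$$\tau_k=\min\Big\{1,\frac{(m+1-k)_+}d\Big\},\qquad T_n=\sum_{k=1}^m\tau_k\,\mathcal A_{\ell_k}(\log R_k-\log R_{k-1}).$$

Put $T_n=0$ if some word of length $m$ does not occur. Finally, truncate $T_n$ to $[-\log n,\log n]$.

For $\ell\equiv1$ and $d=1$, the sum is the logarithm of Ji's estimator. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 3. Approximation Errors and Large Deviation Probabilities

We first locate the minima in the rates.

**Lemma 3.1.** *Let $v_k$ be positive and nonincreasing with $\inf v_{k+1}/v_k>0$. Let $\omega_k=k/\ell_k$ for a delay sequence $\ell$. Call the least $m\ge1$ with $v_m\le\omega_m^{1/2}s_m$ the balancing index. Then $m\asymp\log n$ and*

$$v_m\asymp\omega_m^{1/2}s_m\asymp\min_k\,(v_k+\omega_k^{1/2}s_k).$$

**Proof.** Successive terms of $\omega_ks_k^2$ have ratios between $e^a/2>1$ and $2e^a$. By monotonicity of the two sequences, the minimum is at least $v_m$. Also $\omega_m^{1/2}s_m\le Cv_{m-1}\le Cv_m$. Finally, $e^{-Cm}\le v_m\le C$ forces $m\asymp\log n$. ∎

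The lemma applies to $\Phi$, which is nonincreasing and satisfies $\Phi_{m+1}\ge c\Phi_m$. For doubling $\Psi$ we have $\Phi_m\asymp\Psi_m/m$, and so

$$\Delta_n\asymp\Psi_{\lceil\log n\rceil},\qquad\delta_n\asymp\Psi_{\lceil\log n\rceil}/\log n.\tag{3.1}$$

For $\Psi_b\asymp\rho^b$ we have $\Phi_m\asymp\rho^m$. Solving $\rho^m\asymp\omega_m^{1/2}s_m$ gives $\rho^m\asymp(\omega_m/n)^\lambda$. This accounts for all the explicit rates in Section 2.

To prove Theorem 2.1(iv), let $m$ be the balancing index for $\Delta_n$ and put $j=\lfloor(\log m)/(2a)\rfloor$. Then

$$\delta_n\le\Phi_{m+j}+s_{m+j}\le\Psi_m/j+m^{1/4}s_m\le C\Delta_n/\log m.$$

The next lemma shows that the two averagings in Procedure 2.4 together reduce the bias by the factor $d$.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for every Gibbs state and $1\le d\le\lceil m/2\rceil$,*

$$\Big\Vert f^*-\sum_{k\le m}\tau_k\mathcal A_kJ_k\Big\Vert\le C\,\frac{\psi_{m-d}}d.$$

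**Proof.** Put $b=m-d$, so that $d\le b+1$. Let $\chi_k=1-\tau_k$ and $\gamma_k=2\chi_k/(k(k+1))$, both taken as zero for all integers $k\le b+1$. Fix $x$. The difference to be bounded equals

$$\sum_{0\le i<t}W(i,t)\,J_{t-i+1}(\sigma^ix),\qquad W(i,t)=\gamma_{t-i+1}\,(t-2i+1)_+.$$

For $0\le p<q$, telescoping gives

$$Q(p,q):=\sum_{i=0}^p\sum_{t\ge q}J_{t-i+1}(\sigma^ix)=\log\frac{\mu(x_0\dots x_p\,|\,\sigma^{p+1}x)}{\mu(x_0\dots x_p\,|\,x_{p+1}\dots x_{q-1})}.$$

Hence $|Q(p,q)|\le\psi_{q-p-1}$ by (1.3). Let

$$V(p,q)=W(p,q)-W(p+1,q)-W(p,q-1)+W(p+1,q-1).$$

Then $W(i,t)=\sum_{p\ge i}\sum_{q\le t}V(p,q)$, so the difference equals $\sum_{0\le p<q}V(p,q)Q(p,q)$. The rearrangement is justified by $\sum k\Vert J_k\Vert<\infty$ and the bound on $\sum|V|$ below. Since $V(p,q)=0$ unless $q-p-1\ge b$, it remains to prove $\sum|V|\le C/d$.

Write $k=q-p+1$ and $j=k-p\le k$, and let $\nabla$ be the backward difference. Then

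$$V(p,q)=\gamma_kj_+-\gamma_{k-1}\{(j-1)_++(j-2)_+\}+\gamma_{k-2}(j-3)_+.$$

This is $0$ for $j\le0$, $\gamma_k$ for $j=1$, and $\gamma_k+\nabla\gamma_k$ for $j=2$. For $j\ge3$ it is $(j-3)\nabla^2\gamma_k+3\nabla\gamma_k$. By the product rule for differences,

$$\sum|V|\le\sum_{k\ge b+2}\big(k^2|\nabla^2\gamma_k|+3k|\nabla\gamma_k|+2\gamma_k\big)\le C\sum_{k\ge b+2}\Big(|\nabla^2\chi_k|+\frac{|\nabla\chi_k|}k+\frac1{k^2}\Big).$$

Now $\sum|\nabla^2\chi_k|\le2/d$ and $\sum|\nabla\chi_k|=1$. The right side is therefore at most $C(1/d+1/(b+1))\le C/d$. ∎

Taking $m=d=1$ shows that $f^*$ is uniformly bounded on $\mathcal G$. For every $m$, some admissible $d$ satisfies

$$\Psi_{m-d}/d\le2\Phi_m.\tag{3.2}$$

Indeed, take the minimizing value of $m-b$ in $\Phi_m$, and reduce it to $\lceil m/2\rceil$ if it is larger.

We turn to the random errors

$$\xi(w)=\frac{N(w)}{n\mu(w)}-1,\qquad e_k=\log R_k-\log g_k.$$

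For doubling moduli a rough bound suffices.

**Lemma 3.3.** *There are $c_0,\gamma>0$ such that, for $m=\lfloor c_0\log n\rfloor$ and all $\mu\in\mathcal G$,*

$$P\Big(\max_{|w|\le m}|\xi(w)|>n^{-\gamma}\Big)\le Cn^{-\gamma}.$$

**Proof.** Put $\eta=e^{-\Psi_0}$. By (1.3), the joint law of $(X_0,\dots,X_{j-1})$ and $\sigma^jX$ dominates $\eta$ times the product of its marginals. The remainder is $1-\eta$ times another coupling of those marginals. So a function of the first variable and a function of the second have correlation at most $1-\eta$.

Let $|w|=k$, and let $v(j)$ be the standard deviation of $S_j1_{[w]}(X)$. Moving the second half of a sum of length $2j$ by $k$ places changes it by at most $k$. Hence

$$v(2j)\le\sqrt{4-2\eta}\;v(j)+k.$$

Define $\gamma>0$ by $2^{1-4\gamma}=\sqrt{4-2\eta}$. Iteration and subadditivity of $v$ give $v(n)\le Ckn^{1-4\gamma}$. The cyclic count differs from $S_n1_{[w]}(X)$ by at most $k$, so $E|\xi(w)|\le Cke^{ak}n^{-4\gamma}$. For small $c_0$, the sum over all words of length at most $m$ is at most $Cn^{-2\gamma}$. Apply Markov's inequality. ∎

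For summable moduli we need the sharp order. The next lemma shows that averaging along an orbit removes the factor $\sqrt k$ that comes from maximizing over $r^k$ words.

**Lemma 3.4.** *Let $\Psi$ be summable, $m\asymp\log n$ and $s_m\le m^{-3/2}$. For each $\mu\in\mathcal G$ there is an event $\Omega$ with $P(\Omega^c)\le n^{-2}$ on which every word of length $m$ occurs and $\Vert e_k\Vert\le Cs_k\sqrt m$ for $k\le m$. Moreover,*

$$E\big[1_\Omega\Vert\mathcal A_Le_k\Vert\big]\le Cs_k\sqrt{1+k/L},\qquad1\le k,L\le m.\tag{3.3}$$

**Proof.** Write $\mathcal L=\mathcal L_{\tilde f}$, so that $E[\varphi(X)|\sigma X]=\mathcal L\varphi(\sigma X)$.

*Step 1: upper bounds on counts.* Let $|w|=k\le m$, and split the positions into residue classes modulo $k$. Given everything to its right, a block equals $w$ with probability at most $e^{\Psi_0}\mu(w)$. Also $n\mu(w)/k\ge cm^2$. Chernoff's bound in each residue class, followed by a union bound, gives an event $\Omega_1$ of probability at least $1-e^{-cm^2}$ on which

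$$\sum_{t=0}^n1_{[w]}(\sigma^tX)\le Cn\mu(w)\qquad\text{for all }|w|\le m.\tag{3.4}$$

*Step 2: mixing.* We use the coupling of [3]. Grow two sequences to the left using the transition function $e^{\tilde f}$. If they agree in their first $b$ coordinates, then by (1.3) the new symbols can be made equal with probability at least $e^{-2\Psi_b}$.

After $j$ steps they therefore agree in at least $A_j$ coordinates. Here $A_0=0$, and the Markov chain $A_j$ moves from $b$ to $b+1$ with probability $e^{-2\Psi_b}$ and to $0$ otherwise. An excursion from $0$ lasts forever with probability $\exp(-2\sum\Psi_b)>0$. So the expected number of visits to any state is at most $C$. For continuous $\varphi$ of mean zero, this gives

$$\sum_{j\ge0}\Vert\mathcal L^j\varphi\Vert\le\sum_{j\ge0}E\,\mathrm{var}_{A_j}\varphi\le C\sum_{b\ge0}\mathrm{var}_b\varphi.\tag{3.5}$$

*Step 3: sums over distinct words.* For $w=w_0w'$ of length $k$, put

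$$Z_w=\frac{1_{[w]}}{\mu(w)}-\frac{1_{[w']}\circ\sigma}{\mu(w')},\qquad\zeta(w)=\frac1nS_nZ_w(X).$$

We claim that, for any set $\Gamma$ of $p$ distinct words of length $k\le m$ and any $y\ge1$,

$$P\Big(\Omega_1,\ \Big|\sum_{w\in\Gamma}\zeta(w)\Big|>C\big(s_k\sqrt{py}+s_k^2y\big)\Big)\le2e^{-y}.\tag{3.6}$$

Let $Z=\sum_\Gamma Z_w$ and $G=\sum_\Gamma1_{[w']}/\mu(w')$. Direct computation gives

$$\mathcal LZ_w(x)=\frac{1_{[w']}(x)}{\mu(w')}\Big(\frac{\mu(w_0|x)}{\mu(w_0|w')}-1\Big),\qquad\mathcal L^kZ_w(x)=\frac{\mu(w|x)}{\mu(w)}-\frac{\mu(w'|x)}{\mu(w')}.$$

Since $k\Psi_{k-1}\le\sum\Psi_b$, the first identity gives $|\mathcal LZ|\le CG/k$. The second function has mean zero and $b$-th variation at most $C\Psi_b$. Thus $\sum_{j\ge k}\Vert\mathcal L^jZ\Vert\le Cp$ by (3.5). With $U=\sum_{j\ge1}\mathcal L^jZ$, it follows that

$$|Z|+|U|\le H:=\sum_\Gamma\frac{1_{[w]}}{\mu(w)}+G\circ\sigma+\frac Ck\sum_{j=0}^{k-2}\mathcal L^jG+Cp.$$

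Each $w'$ comes from at most $r$ words of $\Gamma$, and $p\le r^k\le e^{ak}$. The operator $\mathcal L$ contracts both the sup-norm and the $L^2(\mu)$-norm. By (1.5), therefore,

$$\Vert H\Vert\le Ce^{ak},\qquad\int H^2d\mu\le Cpe^{ak}.$$

We now use Gordin's decomposition [7]. The function $D=Z+U-U\circ\sigma$ satisfies $\mathcal LD=0$. Hence $D(\sigma^tX)$, $t=n-1,\dots,0$, are martingale differences bounded by $Ce^{ak}$. Their conditional variances are at most $\mathcal L(H^2)(\sigma^{t+1}X)$.

For $\varphi\ge0$, (1.3) shows that $\mathcal L^j\varphi(x)$ is within a factor $e^{\Psi_0}$ of $\sum_{|u|=j}\mu(u)\varphi(ux)$. So $H$, and then $\mathcal L(H^2)$, is within a constant factor of a function of the first $k$ coordinates. By (3.4), the conditional variances sum to at most $Cnpe^{ak}$ on $\Omega_1$.

Freedman's inequality [5] states that a martingale $M$ with differences bounded by $B$ and total conditional variance $V$ satisfies

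$$P(|M|\ge z,\ V\le v)\le2\exp\{-z^2/(2v+2Bz)\}.$$

Since $|S_nZ-S_nD|\le2\Vert U\Vert\le Ce^{ak}$, the claim (3.6) follows.

*Step 4: linearization.* Apply (3.6) with $p=1$ and $y=C\log n$, and take a union bound. This gives $\Omega\subset\Omega_1$ with $P(\Omega^c)\le n^{-2}$ on which $|\zeta(w)|\le Cs_{|w|}\sqrt m$ for all $1\le|w|\le m$. Accounting for the ends of the sample,

$$\xi(w)-\xi(w')=\zeta(w)+O(ks_k^2).$$

Summing over the suffixes of $w$ gives $|\xi(w)|\le Cs_k\sqrt m\le1/2$ on $\Omega$. Put $\zeta_k(x)=\zeta(x_0\dots x_{k-1})$. On $[w]$ we have $e_k=\log(1+\xi(w))-\log(1+\xi(w'))$. Hence on $\Omega$,

$$\Vert e_k-\zeta_k\Vert\le Cms_k^2\le Cs_k.\tag{3.7}$$

This proves all the assertions except (3.3).

*Step 5: averaging.* Consider the de Bruijn graph whose vertices and edges are the words of lengths $k-1$ and $k$. The quantity $S_j\zeta_k(x)$ is the sum of $\zeta$ along a walk of length $j$. Erasing loops splits this walk into simple cycles and one simple path, possibly empty. There are at most $r^p$ simple cycles and $r^{k+p}$ simple paths of length $p$. Each consists of $p$ distinct edges.

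Let $Y$ be the least number such that, for all $p\le m$,

$$\Big|\sum\zeta\Big|\le Ys_kp\ \text{ on each such cycle},\qquad\Big|\sum\zeta\Big|\le Ys_k\sqrt{p(k+p)}\ \text{ on each such path}.$$

Use (3.6) with $y=tp$ for cycles and $y=t(k+p)$ for paths, noting that $s_k\sqrt{k+p}\le2$. For $t\ge1+\log r$,

$$P(\Omega_1,\ Y>Ct)\le2\sum_{p\ge1}\big\{(re^{-t})^p+(re^{-t})^{k+p}\big\}\le Ce^{-t}.$$

Thus $E[1_\Omega Y]\le C$. The decomposition of the walk gives $\Vert S_j\zeta_k\Vert\le2Ys_k(j+\sqrt{jk})$ for $j\le m$. Summing over $j\le L$ and using (3.7) proves (3.3). ∎

**Proof of the upper bounds in Theorems 2.1 and 2.3.** The targets are uniformly bounded. So truncation does not increase the error, and an exceptional event contributes at most $C\log n$ times its probability. When all words of length $m$ occur, the random part of the error is at most

$$\sum_{k\le m}\big(\Vert\mathcal A_{\ell_k}e_k\Vert+\Vert\mathcal A_{\ell_k}e_{k-1}\Vert\big),\qquad e_0=0.\tag{3.8}$$

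To estimate $f^*$, choose $d$ as in (3.2). The bias is then at most $C\Phi_m$ by Lemma 3.2. To estimate $\tilde f$, choose $d=1$. The bias is at most $\Psi_{m-1}\le C\Psi_m$ by (1.3).

If $\Psi$ is doubling, take $m$ from Lemma 3.3. The random part and the exceptional event contribute $O(n^{-\gamma}\log n)$. Doubling implies $\Psi_m\ge m^{-C}$, so this is negligible, and (3.1) gives both bounds.

If $\Psi$ is summable, take the balancing index for $\delta_n$ or $\Delta_n$, respectively. Since $\Psi_b=o(1/b)$ and $\Phi_m=o(m^{-2})$, Lemma 3.4 applies. The expectation of (3.8) on $\Omega$ is at most

$$C\sum_{k\le m}s_k\sqrt{k/\ell_k}\le Cs_m\sqrt{m/\ell_m},$$

because the terms grow geometrically. Taking $\ell_k=k$ and $\ell\equiv1$ gives $C\delta_n$ and $C\Delta_n$.

Finally, (1.4) gives $\mathcal P_1\subset\mathcal G((C\rho^b),a)$. On this class $\sum_{j>k}\Vert J_j\Vert\le C\rho^k$. The first $k$ terms of $f^\ell$ depend on fewer than $k+\ell_k$ coordinates, so $f^\ell$ has delay $\ell$. With $d=1$ its bias is at most $C\rho^m$. The last display, at the balancing index, gives the upper bound in Theorem 2.3. ∎

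## 4. Lower Bounds Valid for Every Normalization

We use two standard testing bounds [11, Chapter 2], where KL is the Kullback–Leibler divergence between laws of the sample.

* If two targets are at distance at least $\delta$, the maximal risk is at least $(\delta/8)e^{-\mathrm{KL}}$.
* If $2^q$ targets are pairwise at distance at least $\delta$, and each law has divergence at most $I$ from one fixed law, the maximal risk is at least $(\delta/2)\{1-(I+\log2)/(q\log2)\}$. This is Fano's inequality.

All our hypotheses perturb one Markov chain. Let $M$ be the $r\times r$ matrix with $M(2,2)=e^\beta$ and all other entries $1$. Choose $\beta>0$ so that its Perron root is $e^a$. Its positive eigenvector $h$ of Euclidean norm one satisfies $e^{-a}\le h(i)\le1$ and $h(1)\le h(2)$. Put

$$\pi(i|j)=\frac{M(i,j)\,h(i)}{e^a\,h(j)}\in[e^{-2a},1].$$

Let $\mu_0$ be the state with $e^{\tilde f(x)}=\pi(x_0|x_1)$. Its one-symbol probabilities are $h(i)^2$.

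Let $\Gamma$ be a set of words of length $m$ beginning with $2$. Define

$$\varphi_\Gamma(x)=1\{x_1\dots x_m\in\Gamma\}\,\big(\epsilon\,1\{x_0=1\}-\epsilon'\,1\{x_0=2\}\big),$$

where $\pi(1|2)(e^\epsilon-1)=\pi(2|2)(1-e^{-\epsilon'})$. Since $\pi(1|2)<\pi(2|2)$, there is $\epsilon_0>0$ such that $0<\epsilon'\le\min(\epsilon,\beta)$ for $0<\epsilon\le\epsilon_0$. The potential

$$\tilde f_\Gamma(x)=\log\pi(x_0|x_1)+\varphi_\Gamma(x)$$

satisfies Ji's constraint. Call its state $\mu_\Gamma$. Let $\kappa_j\le j$ be the largest number of occurrences of words of $\Gamma$ that can begin within $j$ consecutive positions.

**Lemma 4.1.** *Suppose $\Psi_0\ge4a$, $\epsilon\le\epsilon_0$, and $4\epsilon\kappa_{m-b}\le\Psi_b$ for $0\le b<m$. Then $\mu_0,\mu_\Gamma\in\mathcal G(\Psi,a)$. If no word of $\Gamma$ contains $22$, then*

$$\mathrm{KL}(\mu_\Gamma,\mu_0)\le2a+C|\Gamma|\,\epsilon^2/s_m^2.$$

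**Proof.** We have $e^{\tilde f_\Gamma(x)}\ge e^{-a}h(x_0)/h(x_1)$. Multiplying along a word gives (1.5).

Let $x,x'$ agree in their first $b$ coordinates. In (1.2), the factors $\pi$ contribute the same amount for $x$ and $x'$ if $b\ge1$. They differ by at most $2a$ if $b=0$. The terms $\varphi_\Gamma$ can differ only at the last $(m-b)_+$ positions of $u$. By (1.4),

$$\psi_b\le2a\,1\{b=0\}+2\epsilon\kappa_{(m-b)_+}\le\Psi_b.$$

The case $\Gamma=\emptyset$ gives $\mu_0$.

If $w\in\Gamma$ contains no $22$, then

$$\mu_\Gamma(w|x)\le e^{\epsilon\kappa_m}\mu_0(w|x)\le Ce^{-am}.$$

Apply the chain rule for KL from right to left. The last symbol contributes at most $\max_i\log h(i)^{-2}\le2a$. By convexity, each other symbol contributes at most the expected divergence between the two transition functions. This is at most $C\epsilon^2\sum_\Gamma\mu_\Gamma(w)$. ∎

**Proof of Theorem 2.1(i).** Let $m$ be the balancing index for $\delta_n$. Let $\Gamma$ consist of the alternating word $2121\dots$ of length $m$, and put $\epsilon=c\Phi_m$ with $c$ small. Since $\kappa_j\le j$, Lemma 4.1 applies and gives $\mathrm{KL}\le C$.

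For any normalization, $D=F_{\mu_\Gamma}-F_{\mu_0}\sim\varphi_\Gamma+$ constant. The average of $\varphi_\Gamma$ is $0$ on the fixed point $1^\infty$ and $\epsilon/2$ on the orbit of $(12)^\infty$. The corresponding averages of $D$ thus differ by $\epsilon/2$, so $\Vert D\Vert\ge\epsilon/4$. The two-point bound completes the proof. ∎

The remaining bounds need many hypotheses. Put $q=\lfloor m/10\rfloor$, and let $\mathcal Z$ be the set of the $2^q$ words

$$z=21112\,y^{(1)}\cdots y^{(q)},\qquad y^{(i)}\in\{12112,\ 11212\}.$$

None contains $22$. In $z$, the *marker* $21112$ occurs only at the start, and an overlapping marker can begin only at the last symbol of $z$. Hence two occurrences of $z$ begin at least $5q+4\ge(m-1)/2$ places apart.

**Proof of the lower bound in Theorem 2.1(iii).** Let $m$ be the balancing index for $\Delta_n$. For $z\in\mathcal Z$ take $\Gamma_z=\{z1^{m-|z|}\}$, for which $\kappa_m\le3$. With $\epsilon=c\Psi_m$, Lemma 4.1 applies and gives $\mathrm{KL}\le2a+Cc^2m$. The functions $\tilde f_{\Gamma_z}$ are pairwise at distance at least $\epsilon$. For small $c$, Fano's inequality gives risk at least $\epsilon/4$. ∎

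**Proof of Corollary 2.2.** We check that each class lies in some $\mathcal G$ and contains the hypotheses just used. For $\mathcal P_2$ and $\mathcal P_3$, the constructions are made with $a=1+\log r$. By (3.1), the orders in these two cases do not depend on $a$.

For $\mathcal P_1$, the inclusion was noted in Section 3. Make the constructions with $\Psi_b=4a\rho^b$ and $c$ so small that $\epsilon\le a\rho^m$. Then $-2a\le\tilde f_\Gamma\le0$. Its variations are at most $2\epsilon$ for $2\le k\le m$ and vanish for $k>m$. Thus

$$\Vert\tilde f_\Gamma\Vert_\rho\le4a/\rho\qquad\text{whenever }\epsilon\le a\rho^m.\tag{4.1}$$

For $\mathcal P_2$, (1.4) gives $\psi_b\le C(b+1)^{1-\alpha}$. By (1.2), the ratios $\mu(i|x)/\mu(j|x)$ are bounded, so (1.5) holds with some exponent. Make the constructions with $\Psi_b=4a(b+1)^{1-\alpha}$. In part (i) we have $\epsilon\le Cm^{-\alpha}$, and $\tilde f_\Gamma$ meets the variation bound for large $K$. In part (iii) we have $\epsilon\le Cm^{1-\alpha}$, and we use instead the potential

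$$\log\pi(x_0|x_1)+m^{-1}S_m\varphi_{\Gamma_z}(x)\ \sim\ \tilde f_{\Gamma_z}(x).$$

Its second term depends on $2m$ coordinates and has norm at most $3\epsilon/m\le Cm^{-\alpha}$. So it also meets the variation bound.

For $\mathcal P_3$, insert (1.1) into $\mu(uwz)\mu(w)/(\mu(uw)\mu(wz))$. The Birkhoff sums cancel, and $\psi_b\le4K$. Also (1.5) holds with exponent $2K+\log r$. Make the constructions with $\Psi\equiv4a$. Then $\Vert\tilde f_\Gamma\Vert\le2a$, and (1.3) gives (1.1) for $\tilde f_\Gamma$ with constants $e^{\pm4a}$. ∎

For Theorem 2.3 the hypotheses must remain separated after arbitrary coboundaries, subject only to (2.2), have been added. We detect them by a functional that vanishes on coboundaries and has only $O(\ell_m)$ significant terms.

**Proof of the lower bound in Theorem 2.3.** Let $m$ be the balancing index for $v_k=\rho^k$ and $\omega_k=k/\ell_k$. Put $L=\lceil\ell_m/8\rceil$. Extend each $z\in\mathcal Z$ by ones to a word $\bar z$ of length $m-2L-1$. For large $m$, more than three ones are added. Set

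$$\Gamma_z=\{(21)^j\,\bar z\,1^{2(L-j)+1}:\ 1\le j\le L\},\qquad\epsilon=c\rho^m.$$

Since $\kappa_j\le j$ and $j\rho^j$ is bounded, Lemma 4.1 applies with $\Psi_b=4a\rho^b$ for small $c$. By (4.1), the states lie in $\mathcal P_1$. Their divergences from $\mu_0$ are at most

$$2a+Cc^2L\rho^{2m}/s_m^2\le2a+Cc^2m.$$

Fix $c$ small enough for Fano's inequality. It remains to show that the targets are pairwise at distance at least $c'\epsilon$.

Let $u_i$ consist of the last $i$ symbols of the left-infinite word $\dots111(21)^L$. Define

$$\mathcal C_z(\varphi)=\sum_{i\ge1}\Big\{\varphi(u_i\bar z1^\infty)-\varphi(u_i\bar z2^\infty)-\varphi(1^i\bar z1^\infty)+\varphi(1^i\bar z2^\infty)\Big\}.$$

This functional vanishes on constants. It also vanishes on $U\circ\sigma-U$ for continuous $U$. Indeed, the four sums telescope, the terms at $i=0$ cancel in pairs, and the terms at the other end all tend to $U(1^\infty)$.

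In each of the four families of sequences, the marker occurs only at the start of $\bar z$. Hence $\mathcal C_z(\varphi_{\Gamma_{z'}})=0$ for $z'\ne z$. For $z'=z$, the only nonzero values are

$$\varphi_{\Gamma_z}(u_{2j+1}\bar z1^\infty)=\epsilon,\qquad1\le j\le L.$$

So for $z\ne z'$, the difference $D=F_{\mu_{\Gamma_z}}-F_{\mu_{\Gamma_{z'}}}$ satisfies $\mathcal C_z(D)=L\epsilon$.

The $i$-th term of $\mathcal C_z(D)$ is bounded both by $4\Vert D\Vert$ and by $2\,\mathrm{var}_{i+|\bar z|}D$. Put $k=m+k_0$. The sequence $j+\ell_j$ increases by at most two at each step. Therefore, by (2.2), the terms with $i+|\bar z|\ge k+\ell_k$ sum to at most $8B\rho^k/(1-\rho)$ in absolute value. This is at most $\epsilon/2$ for a large constant $k_0$. The number of remaining terms is at most

$$k+\ell_k-|\bar z|\le2k_0+\ell_m+2L+1\le CL.$$

Consequently $L\epsilon/2\le4CL\Vert D\Vert$, and $\Vert D\Vert\ge c'\epsilon$. ∎

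## 5. Remarks on the Step-Length Selection

**Remark 5.1.** Procedure 2.4 combines $d$ step-lengths. The approximation $\log g_m$ of a single step-length has worst-case bias of order $\Psi_m$, even if the normalization is chosen afterwards.

To see this, let $m\ge3$ and let $w^-$ be the alternating word $2121\dots$ of length $m-1$. Let $w$ be $w^-$ with its last symbol repeated. For $\Gamma=\{w\}$ we have $\kappa_m\le2$, so $\mu_\Gamma\in\mathcal G$ when $\Psi_0\ge4a$ and $\epsilon=c\Psi_m$. The function $\log g_m-\tilde f_\Gamma$ vanishes at $1^\infty$ and at $(21)^\infty$. At $(12)^\infty$ it equals

$$\log\{1+(e^\epsilon-1)\,\mu_\Gamma(w)/\mu_\Gamma(w^-)\}\ge c\epsilon.$$

Comparing the two periodic averages shows that $\log g_m$ is at distance at least $c\Psi_m$ from every potential of $\mu_\Gamma$. For doubling moduli, Lemma 3.2 improves on this by a factor of order $m$.

**Remark 5.2.** The truncated sum in Lemma 3.2 depends on fewer than $2m$ coordinates. Hence $\mathrm{var}_{2m}f^*\le C\Phi_m$ on $\mathcal G$, and $\mathrm{var}_kf^*\le C(k+1)^{-\alpha}$ on $\mathcal P_2$. Under polynomial variations, the optimal normalization thus keeps the original smoothness, and the trade-off of Theorem 2.3 does not arise.

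**Remark 5.3.** Ji [8, Section 4] conjectures that on the ball $\Vert\tilde f\Vert_\rho\le K$ no estimator has almost sure error $o(n^{-\Lambda})$, where

$$\Lambda=\frac{\theta}{2\theta+2K/(1-\rho)}.$$

For $K>\log r$, (1.5) holds on this ball with $a=K$. Lemma 3.4 and the Borel–Cantelli lemma give, at the balancing step-length,

$$\Vert R_m-e^{\tilde f}\Vert=O\big((\log n/n)^{\theta/(2\theta+K)}\big)\quad\text{almost surely}.$$

So the conjectured threshold is too small. This only reflects a better bound on cylinder probabilities. We do not claim that the last exponent is sharp on this ball, since our lower bounds for $\mathcal P_1$ require $K\ge4a/\rho$.

The normalization $f^*$ is the same for all classes, but our choices of $m$ and $d$ use $\Psi$ and $a$. We have not treated data-driven choices, exact constants, or moduli that are neither summable nor doubling.
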